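# Network scaling of path averaging on arbitrary graphs: vertex expansion, and a sharp log² n factor for routes of overlap two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noorshams and Wainwright compute a network average over Gaussian links by repeatedly averaging along many routes in parallel. On cycles, grids and random geometric graphs, their number of rounds matches the diameter up to logarithmic factors. We ask what this method achieves on an arbitrary connected graph with $n$ nodes, when the routes are designed with knowledge of the graph. The answer is governed by the vertex expansion $h$. Every choice of routes needs $\Omega(1/h)$ rounds. If each node may be visited twice per phase, then a suitable random choice reaches any fixed accuracy, at any fixed noise level, in $O(h^{-1}\log^2 n)$ expected rounds. The factor $\log^2 n$ is the best possible in the worst case, even with unlimited overlap. For vertex-disjoint routes we obtain the same bound with an additional factor $\log(hn)$. Phases of different durations are essential: on a tree for which $\Theta(n\log^2 n)$ rounds are optimal, any fixed duration requires $\Omega(n^{3/2})$.

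## I. Introduction

Suppose that every node of a graph holds a number, and that the nodes wish to learn the mean of these numbers by talking to their neighbors. This task is a basic step in sensor fusion and decentralized optimization. Gossip algorithms solve it by repeated local averaging [3], and damped versions tolerate noisy links [11], [16]. They keep one estimate per node, but they are slow on lattice-like graphs, because information spreads diffusively.

Long routes offer a remedy. Building on geographic gossip [6], Bénézit et al. [2] showed that averaging all the values along a random route has optimal message complexity on toroidal grids and random geometric graphs. Noorshams and Wainwright [14] ran many disjoint routes at once, protected each by repetition, and applied a damped update to the results. For cycles, grids and random geometric graphs with Gaussian links, they proved that the number of rounds is of the order of the diameter, up to logarithmic factors.

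Their routes are the whole cycle, or the rows and columns of a lattice of squares. This suggests the question studied here: *how fast is parallel path averaging on a graph that has no rows and columns, if the routes are chosen as well as possible?* The three examples do not identify the relevant parameter. In each of them, the diameter and the reciprocal of the vertex expansion $h$ have the same order.

The question is well understood when each route is a single edge. The best spectral gap is then $O(h)$, by Roch [17]. It is $\Omega(h^2/\log n)$ by Olesker-Taylor and Zanetti [15], and $\Omega(h^2/\log d)$ for maximum degree $d$ by [9], [13]. The last bound is attained [13], so the square in Cheeger's inequality is unavoidable for single edges. Haddock et al. [8] treat longer routes on general graphs, and bound the rate of a given family of blocks in terms of the algebraic connectivity. We know of no result that optimizes the routes on a general graph. Other mechanisms can also beat diffusion, including lifted Markov chains [5], [10] and aggregation along a fixed spanning tree. Our lower bounds do not apply to them.

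Our main result is that long routes remove the square on every connected graph. When each node is visited at most twice per phase, the optimal expected number of rounds for fixed accuracy and noise lies between constant multiples of $1/h$ and $h^{-1}\log^2 n$, and there are graphs on which the upper bound is attained. For vertex-disjoint routes, our upper bound is larger by a factor $\log(hn)$.

The proof combines a random projection with a dyadic decomposition of paths. Used directly, these tools lose factors of $\log n$ and $\log^2 n$, which multiply. The main new step is to glue together two independent systems of paths. This produces reference points that do not depend on the projection, and reduces the total loss to $\log^2 n$.

Section II sets up the model, and Section III states the results. Sections IV and V prove the upper and lower bounds, and Section VI lists open questions.

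**Notation.** We write $\log$ for the binary logarithm and $\ln$ for the natural one. Norms are Euclidean, $\mathbf 1$ is the all-ones vector, and $\lambda_2$ denotes the second smallest eigenvalue. For $f:V\to\mathbb R^d$ and $U\subseteq V$, let
$$\operatorname{var}_U(f)=\min_{z\in\mathbb R^d}\sum_{u\in U}\|f(u)-z\|^2,\qquad \operatorname{var}(f)=\operatorname{var}_V(f).$$

## II. Background and problem set-up

### A. Averaging over noisy links

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and diameter $D$. Node $v$ starts with a value $\theta_v(0)$, and $\bar\theta$ is the mean of these values. In one *round*, each edge carries at most one real number in each direction. Each number is received with independent $N(0,\sigma^2)$ noise added. As in [14], there is no power constraint, and the error is
$$\operatorname{MSE}(\theta)=\frac1n\,\mathbb E\|\theta-\bar\theta\mathbf 1\|^2 .$$

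For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$. The *vertex expansion* is
$$h=\min_{1\le|S|\le n/2}\frac{|\partial S|}{|S|}.$$
Connectivity gives $h\ge 2/n$, and any set of size $\lfloor n/2\rfloor$ shows that $h\le2$.

### B. Routes and phases

A *route* is a walk $R=(v_1,\dots,v_m)$ with $|R|=m\ge2$ *visits*. For $f:V\to\mathbb R^d$, its mean and energy on $R$ are
$$\bar f_R=\frac1m\sum_{i=1}^m f(v_i),\qquad \mathcal E_R(f)=\sum_{i=1}^m\|f(v_i)-\bar f_R\|^2 .$$
Replacing $\bar f_R$ by any other point can only increase the last sum. Let $L_R$ be the symmetric matrix with $x^TL_Rx=\mathcal E_R(x)$ for $x\in\mathbb R^V$.

A route is averaged by the procedure of [14]. A running sum travels from $v_1$ to $v_m$, where it is divided by $m$. Then $m$ copies of the result are pipelined back, and each visit averages the copies that reach it. This takes $3(m-1)$ steps. Visit $i$ obtains $\bar\theta_R+w_{R,i}$, where $w_{R,i}$ is a centered linear combination of channel noises, with variance
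$$\frac{(m-1)\sigma^2}{m^2}+\frac{(m-i)\sigma^2}{m}\le\sigma^2 .$$
Different routes have independent noises.

A *phase* $\Phi$ is a finite nonempty list of routes that are averaged in parallel. Its *length* is $\ell(\Phi)=\max_{R\in\Phi}|R|$. Its *overlap* is the largest total number of visits to a single node, so overlap one means that the routes are vertex-disjoint paths. Put $L_\Phi=\sum_{R\in\Phi}L_R$.

Each visit sends at most one message per step. Hence a phase of overlap $\kappa$ can be run in $3\kappa\,\ell(\Phi)$ rounds. Every phase takes at least $2(\ell(\Phi)-1)\ge\ell(\Phi)$ rounds, and at least that many messages.

### C. Schedules

After a phase, each node moves toward the averages that it has received. Route $R$ has a *gain* $\epsilon_R\ge0$, and visit $i$ of $R$ adds $\epsilon_R(\bar\theta_R+w_{R,i}-\theta_{v_i})$ to the value of $v_i$. We require the new value to be a convex combination of the old value and the received averages:
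$$\text{at every node, the gains of all visits sum to at most } 1. \tag{1}$$
The update in phase $\tau$ therefore has the form
$$\theta(\tau)=\theta(\tau-1)-H(\tau)\,\theta(\tau-1)+\xi(\tau),\qquad H(\tau)=\sum_R\epsilon_RL_R, \tag{2}$$
where $\xi(\tau)$ is centered noise. We have $H(\tau)\mathbf 1=0$, and (1) implies $0\preceq H(\tau)\preceq I$.

A *schedule* is a possibly random sequence of phases and gains that is independent of the channel noise. We assume that the nodes know the schedule, for instance through a shared seed. The algorithm of [14] is a schedule of overlap one whose phases all have the same duration.

## III. Algorithm and its properties

### A. Theoretical guarantees

Define
$$\Lambda_2=\log^2 n,\qquad \Lambda_1=\log^2 n\cdot\log(hn).$$

**Theorem 1.** *There is a universal constant $c_0$ with the following property. For every connected graph $G$ and each $\kappa\in\{1,2\}$, there is a distribution $\pi$ on phases of overlap at most $\kappa$, each with at most $hn$ routes. Let $\sigma^2\ge0$ and $0<\delta\le\Delta$, and put $B=\ln(3\Delta/\delta)$. Draw the phases independently from $\pi$, and use the gains and the integer $\tau_*$ of Section III-C. Then for every initial vector with $\operatorname{MSE}(\theta(0))\le\Delta$:*

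*(a) Almost surely, $\theta(\tau)$ converges to a random multiple of $\mathbf 1$.*

*(b) We have $\operatorname{MSE}(\theta(\tau))\le\delta$ for all $\tau\ge\tau_*$, and the expected number of rounds in the first $\tau_*$ phases is at most*
$$c_0\,\frac{\Lambda_\kappa B}{h}\left(1+\frac{\sigma^2\Lambda_\kappa B}{\delta}\right). \tag{3}$$

*(c) Suppose that every message is multiplied by $\sqrt{\Lambda_\kappa}$ before transmission and divided by the same factor on reception. Then (a) and (b) hold with $\sigma^2/\Lambda_\kappa$ in place of $\sigma^2$, and (3) becomes*
$$c_0\,\frac{\Lambda_\kappa B}{h}\left(1+\frac{\sigma^2B}{\delta}\right).$$

**Remarks.** First, the rate $h^{-1}\Lambda_\kappa$ quoted in the abstract and introduction is that of part (c) when $\sigma>0$. It uses polylogarithmic amplification, which the model permits. Without amplification, the noise term carries a second factor $\Lambda_\kappa$, as in (3). The lower bounds below hold for every $\sigma\ge0$, so they apply in both cases.

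Second, when $\sigma=0$, one returning copy per route suffices, and a phase sends at most $2hn\,\ell(\Phi)$ messages. With $\kappa=2$, the same schedule thus uses $O(nB\log^2 n)$ messages in expectation on every connected graph. Up to a factor $\log^2 n$, this extends the message bound of [2] to all topologies.

### B. Optimality of the results

Say that a finite schedule *succeeds* on a nonconstant initial vector if its final MSE is at most a quarter of its initial MSE. Its *total length* is the sum of the lengths of its phases. This is a lower bound on both its rounds and its messages.

The *broom* $G_m$ is a path with $m$ nodes, together with $m$ leaves attached to its first node. Let $G_{m,b}$ be obtained by replacing each node of $G_m$ by $b$ copies, and each edge by a complete bipartite graph.

**Theorem 2.** *The following statements hold for every $\sigma\ge0$. The schedules may have any overlap and may depend on the initial vector. Each initial vector may be multiplied by any nonzero constant.*

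*(a) On every connected graph, there is an initial vector on which every successful schedule has expected total length at least $1/(2h)$.*

*(b) For $m\ge4$ and $b\ge1$, the graph $G_{m,b}$ has $n=2mb$, $D=m$ and $h=1/m$. It has an initial vector on which every successful schedule has expected total length at least*
$$\frac{m\ln^2(m/2)}{256}.$$

*(c) For all $m\ge4$ and $M\ge2$, there is an initial vector on $G_m$ on which every successful schedule whose phases all last $M$ rounds takes at least $m^{3/2}/46$ rounds in expectation.*

By part (b), the factor $\Lambda_2$ cannot be reduced, even for graphs with $h$ of order $n^{-a}$ for a given $a\in(0,1]$. On the broom itself we have $hn=2$, so $\Lambda_1=\Lambda_2$, and the optimal number of rounds is $\Theta(n\log^2 n)$ with or without overlap. The broom also shows that the factor $n\log^2 n$ in the message bound is sharp.

The two theorems determine when the diameter guarantee of [14] extends to other graphs.

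**Corollary 3.** *Fix $\sigma^2$, $\Delta$ and $\delta\le\Delta/4$. On a sequence of connected graphs, error $\delta$ can be reached from all initial vectors of error at most $\Delta$ by schedules with $D\log^{O(1)}n$ expected rounds if and only if $1/h\le D\log^{O(1)}n$.*

Every connected vertex-transitive graph satisfies $h\ge1/(2D)$ [1], so the guarantee extends to all of them. It fails for the complete binary tree, where $D=O(\log n)$ but $h\le2/(n-1)$.

### C. Description of the algorithm

Let $\mathcal F_\kappa$ be the finite set of phases with overlap at most $\kappa$ and at most $hn$ routes. Choose a distribution $\nu$ on $\mathcal F_\kappa$ that attains
$$\rho_\kappa=\max_\nu\ \lambda_2\Big(\sum_{\Phi\in\mathcal F_\kappa}\nu(\Phi)\frac{L_\Phi}{\ell(\Phi)}\Big). \tag{4}$$
Let $\pi(\Phi)$ be proportional to $\nu(\Phi)/\ell(\Phi)$. Write $\bar\ell=\mathbb E_\pi\ell(\Phi)$ and $\gamma=\lambda_2(\mathbb E_\pi L_\Phi/\kappa)$, so that
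$$\gamma=\rho_\kappa\bar\ell/\kappa\le1 .$$
Thus $\rho_\kappa$ measures the spectral gap obtained per unit of length. Set
$$\omega=\frac{\kappa h\sigma^2}{\rho_\kappa},\qquad \epsilon_0=\frac1{1+12\,\omega B/\delta},\qquad \tau_*=\Big\lceil\frac B{\epsilon_0\gamma}\Big\rceil,\qquad \epsilon(\tau)=\epsilon_0\min\Big\{1,\frac{\tau_*}\tau\Big\}.$$
In phase $\tau=1,2,\dots$, every route has gain $\epsilon(\tau)/\kappa$. This choice satisfies (1).

## IV. Proof of Theorem 1

The core of the argument is the bound $\rho_\kappa=\Omega(h/\Lambda_\kappa)$. We first restate it as a property of embeddings of the nodes in Euclidean space. We then prove that property by selecting a well-connected set of terminals and joining them by disjoint paths.

### A. Setting up the proof

For $f:V\to\mathbb R^d$, define
$$q_\kappa(f)=\max_{\Phi\in\mathcal F_\kappa}\frac1{\ell(\Phi)}\sum_{R\in\Phi}\mathcal E_R(f).$$
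If $Q\succeq0$ and $Q\mathbf 1=0$, then $\lambda_2(Q)$ is the minimum of $\operatorname{tr}(QX)$ over matrices $X\succeq0$ with $X\mathbf 1=0$ and $\operatorname{tr}X=1$. These are exactly the Gram matrices of centered maps $f:V\to\mathbb R^n$ with $\operatorname{var}(f)=1$, and $\operatorname{tr}(L_RX)=\mathcal E_R(f)$. Applying the minimax theorem to (4), as in the dual of the fastest mixing problem [17], gives
$$\rho_\kappa=\min\{q_\kappa(f):\ \operatorname{var}(f)=1\}. \tag{5}$$

Call a nonempty set $U\subseteq V$ of even size *linked* if, for every partition of $U$ into two equal halves, there are $|U|/2$ vertex-disjoint paths that each join one half to the other. We call such a system of paths a *linkage*. Each node of $U$ is an end of exactly one of its paths.

### B. Main steps

**Lemma 4.** *For every $f:V\to\mathbb R^d$, there is a linked set $U$ with $|U|\le hn$ and*
$$\operatorname{var}_U(f)\ge\frac h{320}\operatorname{var}(f).$$

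**Lemma 5.** *There is a universal constant $c_1$ such that, for every linked set $U$ with $|U|\le hn$, every $f$ and each $\kappa\in\{1,2\}$,*
$$\operatorname{var}_U(f)\le c_1\Lambda_\kappa\,q_\kappa(f).$$

Together with (5), these lemmas give
$$\rho_\kappa\ge\frac h{320\,c_1\Lambda_\kappa}. \tag{6}$$

We now deduce part (b), using the error decomposition of [14]. Write $\theta(\tau)=\alpha(\tau)\mathbf 1+\beta(\tau)$ with $\beta(\tau)\perp\mathbf 1$. Then $\operatorname{MSE}(\theta(\tau))=e_1(\tau)+e_2(\tau)$, where
$$e_1(\tau)=\mathbb E(\alpha(\tau)-\bar\theta)^2,\qquad e_2(\tau)=\tfrac1n\mathbb E\|\beta(\tau)\|^2 .$$

Condition on a phase of length $\ell$, and abbreviate $\epsilon=\epsilon(\tau)$. A node with $k\le\kappa$ visits receives noise of variance at most $(k\epsilon\sigma/\kappa)^2\le k\epsilon^2\sigma^2$. The total number of visits is at most $hn\ell$, and also at most $\kappa n$. Since different routes have independent noises,
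$$\mathbb E\|\xi\|^2\le\epsilon^2\sigma^2hn\ell,\qquad \mathbb E\langle\mathbf 1,\xi\rangle^2\le\frac{\epsilon^2\sigma^2}{\kappa^2}\sum_R|R|^2\le\epsilon^2\sigma^2n\ell .$$
Moreover, $0\preceq H\preceq I$ implies
$$\|(I-H)y\|^2\le\|y\|^2-y^THy\qquad\text{for all }y. \tag{7}$$
Now average over the phase, which is independent of the past. Since $1/n\le h$ and $\sigma^2h\bar\ell=\gamma\omega$, we obtain
$$e_1(\tau)\le e_1(\tau-1)+\epsilon^2\gamma\omega,\qquad e_2(\tau)\le(1-\epsilon\gamma)\,e_2(\tau-1)+\epsilon^2\gamma\omega. \tag{8}$$

Because $B\ge1$, we have $\tau_*\le2B/(\epsilon_0\gamma)$. Hence
$$\sum_\tau\epsilon(\tau)^2\le2\epsilon_0^2\tau_*\le4\epsilon_0B/\gamma .$$
As $e_1(0)=0$, it follows that $e_1(\tau)\le4\epsilon_0B\omega\le\delta/3$ for all $\tau$.

The second recursion in (8) gives $e_2(\tau)-\epsilon_0\omega\le(1-\epsilon\gamma)(e_2(\tau-1)-\epsilon_0\omega)$. For $\tau\ge\tau_*$, therefore,
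$$e_2(\tau)\le e^{-B}\Delta+\epsilon_0\omega\le\delta/3+\delta/12 .$$
The total error is at most $\delta$. The expected number of rounds is at most
$$3\kappa\bar\ell\tau_*\le\frac{6\kappa^2B}{\epsilon_0\rho_\kappa},$$
and substituting (6) yields (3).

Part (c) follows because amplification divides the effective noise variance of every message by $\Lambda_\kappa$. Part (a) is proved in Section IV-E.

### C. Proof of Lemma 4

Well-linked terminal sets are a standard tool in routing [4]. Here the terminals must also capture the variance of $f$. We select them greedily, using a tight-set argument of the kind found in [7].

For $U,S\subseteq V$, let
$$\varphi_U(S)=|(S\cup\partial S)\setminus U|-|S|=|\partial S|-|U\cap(S\cup\partial S)| .$$
The first expression is a coverage function minus a modular function, so $\varphi_U$ is submodular. Call $U$ *free* if $\varphi_U(S)\ge0$ whenever $|S|\le n/2$. The empty set is free, and so is every subset of a free set.

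*Step 1: nonempty free sets of even size are linked.* Let $U_+,U_-$ be the halves of a free set $U$, and let $Z$ meet every path between them. Let $S_\pm$ be the union of the components of $G-Z$ that meet $U_\pm$. These two sets are disjoint, so we may assume that $|S_+|\le n/2$. Since $\partial S_+\subseteq Z$ and $U_+\subseteq S_+\cup Z$,
$$|U_+|\le|U\cap(S_+\cup\partial S_+)|+|Z\setminus\partial S_+|\le|Z| .$$
Menger's theorem now provides the linkage.

*Step 2: small free sets have many extensions.* Let $C(U)$ be the set of nodes $v\notin U$ for which $U\cup\{v\}$ is free. We claim that
$$|V\setminus C(U)|\le3|U|/h\qquad\text{if $U$ is free and }|U|\le hn/4. \tag{9}$$

Call $S$ *tight* if $|S|\le n/2$ and $\varphi_U(S)=0$. A tight set has $|\partial S|\le|U|$, and so $|S|\le|U|/h\le n/4$. If $S$ and $S'$ are tight, their union therefore has at most $n/2$ nodes. Both $\varphi_U(S\cup S')$ and $\varphi_U(S\cap S')$ are nonnegative, and by submodularity their sum is at most zero. Thus $S\cup S'$ is tight. It follows that the union $S^*$ of all tight sets is tight.

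Adding $v\notin U$ to $U$ lowers the integer $\varphi_U(S)$ by one if $v\in S\cup\partial S$, and otherwise leaves it unchanged. So freeness can be lost only if $v\in(S^*\cup\partial S^*)\setminus U$. This set has exactly $|S^*|\le|U|/h$ elements. Since $h\le2$ gives $|U|\le2|U|/h$, the claim follows.

*Step 3: greedy selection.* Let $p=\lfloor hn/12\rfloor$ and $U_0=\emptyset$. For $i=1,\dots,p$, do the following:

- Choose any $u_i\in C(U_{i-1})$, and put $C_i=C(U_{i-1}\cup\{u_i\})$.
- Choose $v_i\in C_i$ to maximize $d_i=\|f(u_i)-f(v_i)\|$.
- Put $U_i=U_{i-1}\cup\{u_i,v_i\}$.

By (9), these choices are possible, and $|V\setminus C_i|<6i/h\le n/2$. Also put $C_0=V$, and let $u_0\ne v_0$ maximize $d_0=\|f(u_0)-f(v_0)\|$.

The sets $C_0\supseteq C_1\supseteq\dots\supseteq C_p$ are nested, and $f(C_i)$ has diameter at most $2d_i$. Fix $z\in C_p$, and list the distances $\|f(v)-f(z)\|$ in decreasing order as $\zeta_1\ge\dots\ge\zeta_n$. For $0\le i\le p$, we then have
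$$\zeta_t\le2d_i\qquad\text{whenever }t\ge6i/h .$$

For each $i\le p$, at most $6/h+1\le8/h$ indices $t$ satisfy $\lfloor ht/6\rfloor=i$. There are at most $n<12(p+1)/h$ remaining indices, and each of them satisfies
$$\zeta_t^2\le4\min_id_i^2\le\frac4{p+1}\sum_{i=0}^pd_i^2 .$$
Consequently
$$\operatorname{var}(f)\le\sum_t\zeta_t^2\le\frac{32+48}h\sum_{i=0}^pd_i^2 .$$

The pair $\{u_0,v_0\}$ is linked because $G$ is connected, and its variance is $d_0^2/2$. If $p\ge1$, then $U_p$ is linked by Step 1, and its variance is at least $\frac12\sum_{i=1}^pd_i^2$. Both sets have at most $hn$ elements. One of them has variance at least $\frac14\sum_{i=0}^pd_i^2\ge h\operatorname{var}(f)/320$. ∎

### D. Proof of Lemma 5

Translate $f$ so that $\sum_{s\in U}f(s)=0$, and write
$$W=\sum_{s\in U}\|f(s)\|^2=\operatorname{var}_U(f),\qquad q=q_\kappa(f),\qquad K=\lfloor\log n\rfloor .$$

*Step 1: comparing two means on a route.* Consider a phase in $\mathcal F_\kappa$ of length at most $4k$. On each route $R$, mark two sets of at least $k$ visits each, and let $y_R,y_R'$ be the means of $f$ over them. By Jensen's inequality, each of these means is within squared distance $\mathcal E_R(f)/k$ of $\bar f_R$. Hence
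$$\sum_R\|y_R-y_R'\|^2\le\frac4k\sum_R\mathcal E_R(f)\le16q. \tag{10}$$
In the applications below, walks with a single visit contribute zero and are omitted.

*Step 2: dyadic means in one linkage.* Fix a linkage. For $s\in U$, let $P$ be the path that ends at $s$, and let $s^*$ be its other end. Define the *level* $J_s=J_{s^*}\in\{0,\dots,K-1\}$ by
$$2^{J_s+1}\le|P|<2^{J_s+2}.$$
For $0\le j\le J_s$, the *$j$-segment* at $s$ consists of the first $2^j$ nodes of $P$, counted from $s$. Let $a_j(s)$ be the mean of $f$ on this segment, so that $a_0(s)=f(s)$. For fixed $j$, the $j$-segments are pairwise disjoint, and there are at most $|U|\le hn$ of them.

Apply (10) with $k=2^j$, first to the $(j+1)$-segments and then to the whole paths of level $j$. This gives
$$\sum_{s:\,J_s>j}\|a_{j+1}(s)-a_j(s)\|^2\le16q,\qquad \sum_{s:\,J_s=j}\|a_j(s)-a_j(s^*)\|^2\le32q, \tag{11}$$
where the second sum counts each path twice. The vector $f(s)-f(s^*)$ is a telescoping sum of $2J_s+1\le2K$ such differences. By the Cauchy–Schwarz inequality, every linkage satisfies
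$$\sum_{s\in U}\|f(s)-f(s^*)\|^2\le2K\cdot K(16+32+16)\,q=128K^2q. \tag{12}$$

*Step 3: a random linkage.* As in the cut-matching game of Khandekar, Rao and Vazirani [12], we bisect the terminals along a random direction. Fix one linkage for each bisection of $U$. Draw $g\sim N(0,I_d)$ and put $X_s=\langle g,f(s)\rangle$. Split $U$ into the halves with larger and smaller $X_s$, breaking ties by a fixed rule, and take the corresponding linkage.

Let $\mu$ be a number that separates the values on the two halves. Then
$$(X_s-X_{s^*})^2\ge(X_s-\mu)^2+(X_{s^*}-\mu)^2 .$$
Since $\sum_sX_s=0$, we also have $\sum_s(X_s-\mu)^2\ge\sum_sX_s^2$. Therefore
$$\mathbb E\sum_{s\in U}(X_s-X_{s^*})^2\ge2W. \tag{13}$$

For any $N$ fixed unit vectors $x_i$, Jensen's inequality and the identity $\mathbb E\exp(\langle g,x_i\rangle^2/4)=\sqrt2$ give
$$\mathbb E\max_i\langle g,x_i\rangle^2\le4\ln(2N). \tag{14}$$
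Apply this to the directions of the nonzero vectors $f(s)-f(t)$ with $s,t\in U$. Since (12) holds for every outcome, (13) yields
$$2W\le512K^2q\,\ln(2|U|^2).$$
This proves the lemma for $\kappa=1$. From now on, let $\kappa=2$.

*Step 4: reference means.* Take any two linkages, and use primes for the second. Fix $j$ and $i\in\{j,j+1\}$. For each $s$ with $J_s\ge i$ and $J_s'\ge j$, form a walk that arrives at $s$ along its $i$-segment in the first linkage and leaves along its $j$-segment in the second. There are at most $hn$ such walks. Each has at most $3\cdot2^j$ visits, and their overlap is at most two. By (10),
$$\sum_{s:\,J_s\ge i,\ J_s'\ge j}\|a_i(s)-a_j'(s)\|^2\le16q. \tag{15}$$
This is the only place where overlap is used.

Put $\eta=1/192$. For the random linkage of Step 3, let $J_s^\circ$ be the largest $j$ with $\mathbb P[J_s\ge j]\ge\eta$. Thus $\mathbb P[J_s>J_s^\circ]<\eta$. Define the deterministic vectors
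$$r_j(s)=\mathbb E[\,a_j(s)\mid J_s\ge j\,],\qquad0\le j\le J_s^\circ .$$
In particular, $r_0(s)=f(s)$.

In (15), take $i=j$, fix the first linkage, and average over a random second linkage. Each conditioning event has probability at least $\eta$. By Jensen's inequality, every linkage satisfies
$$\sum_{s:\,\min(J_s,J_s^\circ)\ge j}\|a_j(s)-r_j(s)\|^2\le16q/\eta. \tag{16}$$
Next take $i=j+1$, and average over two independent random linkages. The same reasoning gives
$$\sum_{s:\,J_s^\circ>j}\|r_{j+1}(s)-r_j(s)\|^2\le16q/\eta^2. \tag{17}$$

*Step 5: discarding unusually long paths.* If $256K^2q>\eta W$, the lemma already holds, so assume otherwise. Let $O=\{s:J_s>J_s^\circ\}$, and let $\mathcal B$ consist of the nodes of $O$ and their partners. We have
$$\|f(s^*)\|^2\le2\|f(s)\|^2+2\|f(s)-f(s^*)\|^2 .$$
Combining this with (12) gives
$$\mathbb E\sum_{s\in\mathcal B}\|f(s)\|^2\le3\,\mathbb E\sum_{s\in O}\|f(s)\|^2+256K^2q\le4\eta W .$$

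The set $\mathcal B$ is closed under taking partners, and $\mathbb EX_s^4=3\|f(s)\|^4$. Two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}
\mathbb E\sum_{s\in\mathcal B}(X_s-X_{s^*})^2&\le4\,\mathbb E\sum_{s\in\mathcal B}X_s^2\le4\sqrt3\sum_{s\in U}\|f(s)\|^2\,\mathbb P[s\in\mathcal B]^{1/2}\\
&\le4\sqrt3\,\sqrt{W\cdot4\eta W}=W .
\end{aligned}$$
By (13), it follows that
$$\mathbb E\sum_{s\in U\setminus\mathcal B}(X_s-X_{s^*})^2\ge W. \tag{18}$$

*Step 6: the remaining paths.* Define
$$Y_s=\sum_{j<J_s^\circ}|\langle g,r_{j+1}(s)-r_j(s)\rangle| .$$
The vectors in this sum do not depend on $g$, so no maximal inequality is needed to bound it. By the Cauchy–Schwarz inequality and (17),
$$\sum_{s\in U}\mathbb EY_s^2\le16K^2q/\eta^2 .$$

Let $\Gamma$ be the maximum of $|\langle g,x\rangle|/\|x\|$ over all nonzero vectors of the form $x=r_j(s)-r_j(t)$, or zero if there are none. There are at most $n^3$ such vectors, so (14) gives $\mathbb E\Gamma^2\le16\ln n$.

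If $s\in U\setminus\mathcal B$ has level $J$, then $r_J(s)$ and $r_J(s^*)$ are both defined, and
$$|X_s-X_{s^*}|\le Y_s+Y_{s^*}+\Gamma\,\|r_J(s)-r_J(s^*)\| .$$
To bound the last norm, pass through $a_J(s)$ and $a_J(s^*)$. Applying (16) and (11) at each of the $K$ levels shows that, for every outcome,
$$\sum_{s\in U\setminus\mathcal B}\|r_{J_s}(s)-r_{J_s}(s^*)\|^2\le3K\Big(\frac{32q}\eta+32q\Big)\le\frac{192Kq}\eta .$$
Substituting these bounds into (18), we conclude that
$$W\le6\cdot\frac{16K^2q}{\eta^2}+3\cdot16\ln n\cdot\frac{192Kq}\eta=O(q\log^2n).\qquad∎$$

### E. Proof of part (a) of Theorem 1

The sequence $\alpha(\tau)$ is a martingale. It is bounded in $L^2$ by the estimate on $e_1$, so it converges almost surely.

The derivation of (8) also holds conditionally on the past. Hence
$$\frac1n\|\beta(\tau)\|^2+\gamma\omega\sum_{t>\tau}\epsilon(t)^2$$
is a nonnegative supermartingale, and $\|\beta(\tau)\|^2$ converges almost surely. Since $\epsilon(\tau)\to0$ and $\sum_\tau\epsilon(\tau)=\infty$, the recursion (8) gives $e_2(\tau)\to0$. By Fatou's lemma, the limit of $\|\beta(\tau)\|^2$ is zero. ∎

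## V. Proof of Theorem 2

All three parts follow from one inequality, applied to different initial vectors.

**Lemma 6.** *If a schedule succeeds on $\theta(0)=f\in\mathbb R^V$, then*
$$\mathbb E\sum_\tau f^TH(\tau)f\ge\tfrac14\operatorname{var}(f).$$

*Proof.* The update (2) commutes with adding a constant, so we may assume that $f\perp\mathbf 1$. Condition on the schedule. Let $N$ be its number of phases, and let $y(\tau)$ be the conditional mean of $\theta(\tau)$. Then $y(0)=f$ and $y(\tau)=(I-H(\tau))y(\tau-1)$. By (7),
$$\sum_\tau y(\tau-1)^TH(\tau)\,y(\tau-1)\le\|f\|^2 .$$
The Cauchy–Schwarz inequality for the positive semidefinite forms $H(\tau)$ now gives
$$\|f\|^2-\langle f,y(N)\rangle=\sum_\tau f^TH(\tau)\,y(\tau-1)\le\|f\|\Big(\sum_\tau f^TH(\tau)f\Big)^{1/2}.$$
Success implies $\mathbb E\|y(N)\|^2\le\|f\|^2/4$, and hence $\mathbb E\langle f,y(N)\rangle\le\|f\|^2/2$. Taking expectations and using Jensen's inequality completes the proof. ∎

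Below, $H$ is the matrix of an arbitrary phase of length $\ell$ whose gains satisfy (1).

### A. Proof of part (a)

Let $S$ attain the minimum that defines $h$, and let $f$ be its indicator. Then $\operatorname{var}(f)\ge|S|/2$.

A route on which $f$ is not constant must visit $\partial S$. By (1), the gains of these routes sum to at most $|\partial S|=h|S|$. Each has energy at most $\ell/4$. Therefore $f^THf\le h\ell\operatorname{var}(f)/2$, and Lemma 6 gives the claim.

### B. Proof of part (b)

The values of $n$ and $D$ are immediate. The $mb$ copies of leaves have a boundary of size $b$, so $h\le1/m$. Conversely, deleting fewer than $b$ nodes leaves the graph connected. A nonempty set $S$ with $|\partial S|<b$ must therefore equal $V\setminus\partial S$, which has more than $n/2$ nodes. Thus $h\ge b/(n/2)=1/m$.

Give the copies of the $i$th path node *position* $i$, and give the copies of leaves position $1$. Let $f$ be the natural logarithm of the position. At least $mb/2$ nodes have position at least $m/2$. Pairing them with distinct copies of leaves shows that
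$$\operatorname{var}(f)\ge\tfrac14\,mb\ln^2(m/2).$$

By (1), the visits at any position $i\ge2$ have total gain at most $b$. Within a route, every visit to a leaf is next to a visit to a copy of the first path node, and each visit is next to at most two others. So the visits to leaves have total gain at most $2b$, and the visits at position $1$ have total gain at most $3b$.

First consider the routes whose smallest position is at most $\ell$. All their positions are at most $2\ell$. Measuring their energy from the value $\ln(2\ell)$, we see that they contribute to $f^THf$ at most
$$3b\sum_{i=1}^{2\ell}\ln^2\frac{2\ell}i\le6b\ell\int_0^1\ln^2x\,dx=12b\ell .$$

Now consider a route whose smallest position is $a>\ell$. Each of its positions $i$ lies in $[a,a+\ell]$, so $\ln(i/a)\le\ell/a\le2\ell/i$. Measuring the energy of each such route from its own value $\ln a$, we see that together they contribute at most
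$$b\sum_{i>\ell}\frac{4\ell^2}{i^2}\le4b\ell .$$

Hence $f^THf\le16b\ell$. By Lemma 6, the expected total length is at least $\operatorname{var}(f)/(64b)\ge m\ln^2(m/2)/256$.

### C. Proof of part (c)

Here $b=1$, and every phase has $\ell\le M$. Let $N$ be the number of phases. We consider two initial vectors.

If $f$ is the indicator of the leaves, then $\operatorname{var}(f)=m/2$. The visits to leaves have total gain at most $2$, so $f^THf\le2$. Lemma 6 gives $M\,\mathbb EN\ge mM/16$.

If $f$ is the position, then $\operatorname{var}(f)\ge m(m^2-1)/12\ge m^3/16$. Positions on one route differ by at most $M$, and the total gain of all visits is at most $2m$. So $f^THf\le2mM^2$, and Lemma 6 gives $M\,\mathbb EN\ge m^2/(128M)$.

The larger of these two bounds is at least their geometric mean, which exceeds $m^{3/2}/46$. ∎

## VI. Discussion

We have shown that vertex expansion determines the speed of optimally designed path averaging on every connected graph. For routes of overlap two it does so within a factor of order $\log^2 n$, and this factor is sharp. The diameter scaling of [14] holds, up to logarithms, exactly on those graphs whose vertex bottlenecks allow it.

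Several questions remain open. For vertex-disjoint routes, we have only placed the worst-case factor between $\log^2 n$ and $\log^3 n$. A version of (15) that avoids overlap would close this gap. We have not shown that the dependence on the noise in (3) is optimal. Finally, the program (4) uses the whole graph and may have exponentially many variables. It would be useful to find comparable routes in polynomial time, or by a local forwarding rule.
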